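# Solving Fully Adjustable Quadratic Biobjective Problems via a Two-stage S-lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust two-stage multiobjective problems with a convex first stage and quadratic, possibly nonconvex, recourse costs, without imposing an affine decision rule. We prove a *two-stage S-lemma*: for two arbitrary quadratic forms, every nonzero scenario admits a recourse making both forms negative if and only if a linear matrix inequality system of polynomial size is feasible.

Suppose that the recourse enters at most two criteria and that the uncertainty is described by compact, strictly feasible spectrahedra of first and second moments. The lemma then gives linear matrix inequality conditions that are sufficient for weak efficiency and, under a Slater condition, necessary. It also gives a semidefinite description of the attainable objective values, and shows that affine rules attain these values when the recourse costs are convex. The last two statements hold up to closure in general, and exactly when a nonnegative combination of the recourse Hessians is positive definite. Semidefinite descriptions also follow for two classes of worst-case biobjective problems over an ellipsoid.

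In general, no such description exists for three objectives, or for two objectives with unrestricted quadratic data over an ellipsoid. For $m$ nonnegative quadratic costs with common uncertainty, the worst loss factor of affine rules lies between $m/4$ and $(1+\sqrt m)^2/4$.

**Keywords** Multiobjective optimization · Adjustable robust optimization · S-lemma · Nonconvex recourse · Semidefinite programming · Affine decision rule

**Mathematics Subject Classification** 90C17 · 90C20 · 90C22 · 90C29 · 90C46

## 1 Introduction

In *adjustable* robust optimization [1], a here-and-now decision is fixed in advance and a wait-and-see decision reacts to the uncertain data. With several objectives, a single reaction policy must serve criteria that have different worst cases.

Chuong, Yu, Liu, Eberhard and Li [6] obtained linear matrix inequality (LMI) optimality conditions and exact semidefinite programming (SDP) relaxations for such problems. In their model the recourse enters linearly, and it is restricted to an affine rule because verifiable conditions were not expected for general policies. They proposed nonconvex data as a topic for further study. We ask when LMI conditions and exact relaxations survive if the affine restriction is removed and the recourse costs are arbitrary quadratics.

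Let $x\in\mathbb R^q$ be the first-stage decision, $v\in\mathbb R^r$ the uncertain parameter and $u\in\mathbb R^p$ a recourse value. Put $d:=r+1$ and $\xi(v):=(1,v)\in\mathbb R^d$, with coordinates numbered from $0$. There are $N:=m+n\ge2$ criteria, with costs

$$
f_i(x,v):=x^\top Q_ix+\xi(v)^\top\Phi_i(x)\xi(v),\qquad h_i(\xi,u):=2u^\top B_i\xi+u^\top C_iu. \tag{1}
$$

Here $Q_i\succeq0$, the symmetric matrix $\Phi_i(x)$ is affine in $x$, and $C_i$ is an *arbitrary* symmetric matrix. For a policy $y$ and a family $\mathcal P_i$ of distributions of $v$, let

$$
F_i(x,y):=\sup_{P\in\mathcal P_i}\mathbb E_P\big[f_i(x,v)+h_i(\xi(v),y(v))\big].
$$

The *fully adjustable* two-stage problem is

$$
\min_{x,\,y(\cdot)}\big\{(F_1(x,y),\dots,F_m(x,y))\mid F_i(x,y)\le0,\ i=m+1,\dots,N\big\}. \tag{FT}
$$

We use two models of uncertainty. In the *moment model*, $\mathcal P_i$ consists of all distributions on $\mathbb R^r$ with $\mathbb E_P[\xi(v)\xi(v)^\top]\in\mathcal W_i$, where

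$$
\mathcal K_i:=\{W\in\mathcal L_i\mid W\succeq0,\ \mathcal A_i(W)\succeq0\},\qquad \mathcal W_i:=\{W\in\mathcal K_i\mid W_{00}=1\}.
$$

Here $\mathcal L_i$ is a subspace of symmetric matrices and $\mathcal A_i$ is a linear map with symmetric matrix values. The sets of Delage and Ye [7] with unrestricted support have this form. Policies are the Borel maps with $\|y(v)\|\le c\|\xi(v)\|$ for some $c$, which makes all costs integrable. In this model we always assume:

**(A)** Each $\mathcal W_i$ is compact and contains a matrix $W\succ0$ with $\mathcal A_i(W)\succ0$.

If $f_i$ is affine in $v$, $h_i=\theta_i^\top u$ and $y$ is affine, then only the mean of $v$ matters. We then recover the model of [6], with the set of means as the uncertainty set.

In the *ellipsoidal model*, $F_i$ is the supremum of the cost over an ellipsoid $V$, normalized to be the unit ball. Policies are arbitrary maps on $V$.

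The following conditions will be invoked explicitly when needed.

**(R)** The recourse enters at most two criteria: $h_i=0$ for all indices outside some pair.

**(D)** Some nonnegative combination of the matrices $C_i$ is positive definite.

**Definition 1.1** (*Efficiency*) A feasible pair $(\bar x,\bar y)$ of (FT) is *weakly efficient* if no feasible pair is strictly better in all $m$ objectives. It is *efficient* if no feasible pair is at least as good in all objectives and strictly better in one.

The results of [6] were recently extended to SOS-convex polynomial first-stage data, still with linear recourse and affine rules [12]. Quadratic and piecewise affine rules are studied in [14, 25, 26], where they serve as approximations. Affine rules are known to be optimal for linear problems over a simplex [4] and for certain one-dimensional dynamic problems [5]; see also [27]. Under distributional ambiguity with a *single* criterion, exact SDP formulations for linear recourse with uncertain costs appear in [3], and linear policies are optimal in the linear quadratic setting of [23]. We know of no earlier exact result for two quadratic recourse criteria with separate worst-case distributions.

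The convex case of our lemma has relatives in other fields: linear optimal recovery under two Hilbert-norm constraints [16], inner ellipsoids of a sum of two ellipsoids [15], and, for $C_i=0$, the endpoint form of the Kalman–Yakubovich–Popov lemma [11]. We claim no novelty for those special cases. Petersen [17] showed that nonlinear feedback can beat linear feedback when more quadratic inequalities are present.

Our first goal is to prove the two-stage S-lemma and derive optimality conditions for (FT) in the moment model under (R). The second is to compute Pareto solutions by SDP. The third is to determine where these results stop. The main idea is that two moment matrices can always be realized on the vertices of one simplex, some possibly at infinity, and every policy is affine on those vertices.

Section 2 contains the lemma and the optimality conditions. Section 3 treats the relaxations and the ellipsoidal model. Section 4 establishes the limits of affine rules and of SDP descriptions, and Sect. 5 concludes.

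## 2 Optimality for Fully Adjustable Problems

We write $S^d$ for the symmetric $d\times d$ matrices and $\Delta_N$ for the unit simplex in $\mathbb R^N$. The pseudoinverse of $W$ is $W^+$, and $\operatorname{vec}Y$ stacks the columns of $Y$. Define

$$
\mathcal Z:=\Big\{(Y,Z)\in\mathbb R^{p\times d}\times S^{pd}\ \Big|\ \begin{pmatrix}1&(\operatorname{vec}Y)^\top\\ \operatorname{vec}Y&Z\end{pmatrix}\succeq0\Big\}.
$$

Denoting the $p\times p$ blocks of $Z$ by $Z_{kl}$, put

$$
H_i(Y,Z):=B_i^\top Y+Y^\top B_i+\big(\operatorname{Tr}(C_iZ_{kl})\big)_{k,l}.
$$

When $Z=\operatorname{vec}Y(\operatorname{vec}Y)^\top$, we write $H_i[Y]$. Thus $\xi^\top H_i[Y]\xi=h_i(\xi,Y\xi)$.

For every $(Y,Z)\in\mathcal Z$ there are matrices $Y^1,\dots,Y^L$ such that

$$
Y=\frac1L\sum_lY^l,\qquad H_i(Y,Z)=\frac1L\sum_lH_i[Y^l]\quad\text{for all }i. \tag{2}
$$

To see this, write $Z-\operatorname{vec}Y(\operatorname{vec}Y)^\top=\sum_{j=1}^Jz_jz_j^\top$ and use the $2J$ vectors $\operatorname{vec}Y\pm\sqrt J z_j$.

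Positive semidefinite matrices $W_1,\dots,W_N$ are called *simultaneously diagonalizable* if there are linearly independent vectors $\xi_k$ and numbers $a_{ik}\ge0$ with

$$
W_i=\sum_ka_{ik}\xi_k\xi_k^\top,\qquad i=1,\dots,N. \tag{3}
$$

We need two classical facts.

**Lemma 2.1** *(i) Let $\varphi_1,\varphi_2$ be quadratic functions on $\mathbb R^p$. Some $u$ satisfies $\varphi_1(u)<0$ and $\varphi_2(u)<0$ if and only if $\inf(\alpha_1\varphi_1+\alpha_2\varphi_2)<0$ for all $\alpha\in\Delta_2$.*

*(ii) Let $W_i\succeq0$, $W:=\sum_iW_i$ and $R:=(W^+)^{1/2}$. If the matrices $RW_iR$ commute, then (3) holds with $\sum_ia_{ik}=1$ for each $k$. They always commute when $N=2$.*

*Proof* (i) Necessity is clear. For sufficiency, note that $\varphi_1$ takes a negative value. A local minimizer of a quadratic is global, so $\{\varphi_1\le0\}$ is the closure of $\{\varphi_1<0\}$. If the strict system has no solution, then $\varphi_2\ge0$ on $\{\varphi_1\le0\}$. The S-lemma [18] gives $\lambda\ge0$ with $\varphi_2+\lambda\varphi_1\ge0$, a contradiction.

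(ii) Take an orthonormal basis $\eta_k$ of the range of $W$ consisting of common eigenvectors, and put $\xi_k:=W^{1/2}\eta_k$. The matrices $RW_iR$ sum to the identity on that range. This gives $\sum_ia_{ik}=1$, and it also gives commutativity for $N=2$. □

**Theorem 2.1** (Two-stage S-lemma) *Let $q_i(\xi,u):=\xi^\top A_i\xi+h_i(\xi,u)$, $i=1,2$, be arbitrary quadratic forms on $\mathbb R^d\times\mathbb R^p$. The following are equivalent.*

*(a) For every $\xi\ne0$ there is $u$ with $q_1(\xi,u)<0$ and $q_2(\xi,u)<0$.*

*(b) For every $\xi\ne0$ and $\alpha\in\Delta_2$ there is $u$ with $\alpha_1q_1(\xi,u)+\alpha_2q_2(\xi,u)<0$.*

*(c) There is $(Y,Z)\in\mathcal Z$ with $A_i+H_i(Y,Z)\prec0$ for $i=1,2$.*

*Under (D), statements (a) and (c) are also equivalent with nonstrict inequalities. If $C_1,C_2\succeq0$, then in either version the linear rule $u=Y\xi$ obtained from (c) satisfies (a).*

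*Proof* Statements (a) and (b) are equivalent by Lemma 2.1(i). If (c) holds, then by (2) the average over $l$ of $\sum_i\alpha_iq_i(\xi,Y^l\xi)$ is negative. This gives (b).

Assume that (a) holds and (c) fails. The convex set of pairs $(A_i+H_i(Y,Z))_{i=1,2}$ with $(Y,Z)\in\mathcal Z$ then misses the open cone of negative definite pairs. Separation gives $W_1,W_2\succeq0$, not both zero, such that

$$
\sum_{i=1}^2\operatorname{Tr}\big(W_i(A_i+H_i[Y])\big)\ge0\quad\text{for all }Y. \tag{4}
$$

Decompose $W_1,W_2$ as in Lemma 2.1(ii), and let $u_k$ be a recourse given by (a) for $\xi_k$. The $\xi_k$ are linearly independent, so some $Y$ satisfies $Y\xi_k=u_k$ for all $k$. For this $Y$, the left side of (4) equals $\sum_{i,k}a_{ik}q_i(\xi_k,u_k)<0$, a contradiction.

Now assume (D). Let $\bar C:=\sum_i\bar\alpha_iC_i\succeq\gamma I$ with $\bar\alpha\ge0$ and $\gamma>0$, and put $\bar B:=\sum_i\bar\alpha_iB_i$. Since $\|Y\|_F^2\le\operatorname{Tr}Z$ on $\mathcal Z$, we have

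$$
\begin{aligned}
\textstyle\sum_i\bar\alpha_ih_i(\xi,u)&\ge\gamma\|u\|^2-2\|\bar B\|_F\|\xi\|\|u\|,\\
\textstyle\sum_i\bar\alpha_i\operatorname{Tr}H_i(Y,Z)&\ge\gamma\operatorname{Tr}Z-2\|\bar B\|_F\sqrt{\operatorname{Tr}Z}.
\end{aligned}\tag{5}
$$

Apply the strict equivalence to $A_i-\varepsilon I$. By (5), the resulting $u$ (for fixed $\xi$) and $(Y,Z)$ stay bounded as $\varepsilon\downarrow0$. Their limit points prove the nonstrict equivalence.

Finally, if $C_i\succeq0$, then (2) and convexity give $H_i[Y]\preceq H_i(Y,Z)$. □

For the rest of this section we work in the moment model. Define

$$
G_i(x,T):=x^\top Q_ix+\max_{W\in\mathcal W_i}\operatorname{Tr}\big(W(\Phi_i(x)+T)\big).
$$

This function is convex, continuous and nondecreasing in $T\in S^d$. The next lemma holds for any $N$. Its first part is standard moment duality (cf. [21]).

**Lemma 2.2** *(i) For every $x$ and every policy $y$ there are $T_i\in S^d$ such that $G_i(x,T_i)\le F_i(x,y)$ and*

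$$
h_i(\xi(v),y(v))\le\xi(v)^\top T_i\xi(v)\quad\text{for all }v\text{ and }i. \tag{6}
$$

*Moreover, every $\xi\in\mathbb R^d$ admits $u$ with $h_i(\xi,u)\le\xi^\top T_i\xi$ for all $i$.*

*(ii) Suppose that every $\xi\ne0$ admits $u$ with $h_i(\xi,u)<\xi^\top T_i\xi$ for all $i$. Then some policy satisfies (6), and hence $F_i(x,y)\le G_i(x,T_i)$ for all $x$ and $i$.*

*Proof* (i) Fix $i$. Put $\varphi(v):=\xi(v)^\top\Phi_i(x)\xi(v)+h_i(\xi(v),y(v))$ and $\tau:=\sup_{P\in\mathcal P_i}\mathbb E_P\varphi$, which is finite. Let $K$ be the convex cone generated by the points $(\xi(v)\xi(v)^\top,s)$ with $s\le\varphi(v)$.

A point $(W,s)\in K$ with $W\in\mathcal W_i$ comes from a finitely supported distribution in $\mathcal P_i$, so $s\le\tau$. Hence some $(S,\gamma)\neq0$ makes $\gamma s-\operatorname{Tr}(SW)$ nonpositive on $K$ and nonnegative on $\mathcal W_i\times(\tau,\infty)$. Clearly $\gamma\ge0$. If $\gamma=0$, then $0\ne S\succeq0$ and $\operatorname{Tr}(SW)\le0$ on $\mathcal W_i$, contrary to (A). So we may take $\gamma=1$, and $T_i:=S-\Phi_i(x)$ has the required properties.

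For $\xi=(\xi_0,\xi')$ with $\xi_0\ne0$, take $u:=\xi_0y(\xi'/\xi_0)$ and use homogeneity. Since $\|u\|\le c\|\xi\|$, the case $\xi_0=0$ follows by taking a limit point.

(ii) Let $\bar u$ be a suitable recourse for a unit vector $\bar\xi$. The linear map $\xi\mapsto\bar u\bar\xi^\top\xi$ satisfies the strict inequalities near $\bar\xi$. By compactness and homogeneity, finitely many such maps serve all $\xi\ne0$. Define $y(v)$ by the first map that serves $\xi(v)$. This policy is Borel and has linear growth. □

For an affine rule $y(v)=Y\xi(v)$, condition (6) means $T_i\succeq H_i[Y]$. Therefore

$$
F_i(x,y)=G_i(x,H_i[Y])\quad\text{for affine }y. \tag{7}
$$

**Theorem 2.2** (Exactness) *Consider the moment model under (R). Let $x\in\mathbb R^q$ and $t\in\mathbb R^N$.*

*(i) Some policy satisfies $F_i(x,y)<t_i$ for all $i$ if and only if some $(Y,Z)\in\mathcal Z$ satisfies $G_i(x,H_i(Y,Z))<t_i$ for all $i$.*

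*(ii) Under (D), the same holds with nonstrict inequalities. Given $(Y,Z)$, the map*

$$
\Gamma(v):=\{u\mid h_i(\xi(v),u)\le\xi(v)^\top H_i(Y,Z)\xi(v)\text{ for all }i\} \tag{8}
$$

*has a Borel selection, and every Borel selection is a suitable policy.*

*(iii) (**Optimality of affine rules**) If all $C_i\succeq0$, the policy in (i) and (ii) can be taken to be $y(v)=Y\xi(v)$.*

*Proof* If $h_i=0$, then $F_i(x,y)=G_i(x,0)$ by (7). So only two indices need attention.

(i) Given $y$, take $T_i$ from Lemma 2.2(i). Theorem 2.1 with $A_i:=-T_i-\varepsilon I$ gives $(Y,Z)$ with $H_i(Y,Z)\prec T_i+\varepsilon I$. For small $\varepsilon>0$, this pair has the required property.

Conversely, given $(Y,Z)$, put $T_i:=H_i(Y,Z)+\varepsilon I$. Apply Theorem 2.1 with $A_i:=-T_i$, and then Lemma 2.2(ii).

(ii) Use the nonstrict form of Theorem 2.1 with $\varepsilon=0$. This proves necessity and shows that $\Gamma(v)\ne\emptyset$. The graph of $\Gamma$ is semialgebraic, so $\Gamma$ has a semialgebraic, hence Borel, selection [24, Ch. 6]. Every selection has linear growth by (5) and satisfies (6) with $T_i=H_i(Y,Z)$.

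(iii) This follows from $H_i[Y]\preceq H_i(Y,Z)$ and (7). □

We can now certify efficiency against all policies.

**Theorem 2.3** (LMI optimality) *Consider the moment model under (R), and let $(\bar x,\bar y)$ be feasible for (FT). Put $\bar t_i:=F_i(\bar x,\bar y)$ for $i\le m$ and $\bar t_i:=0$ for $i>m$. Write $\Phi_i(x)=\Phi_i^0+\sum_kx_k\Phi_i^k$, and consider the system*

$$
W_i\in\mathcal K_i\ \ (i=1,\dots,N),\qquad
\begin{pmatrix}\sum_i\alpha_iQ_i&0&a\\0&\sum_iW_i\otimes C_i&b\\a^\top&b^\top&c\end{pmatrix}\succeq0, \tag{9}
$$

*where*

$$
\alpha_i:=(W_i)_{00},\quad a_k:=\tfrac12\sum_i\operatorname{Tr}(W_i\Phi_i^k),\quad b:=\operatorname{vec}\sum_iB_iW_i,\quad c:=\sum_i\big(\operatorname{Tr}(W_i\Phi_i^0)-\alpha_i\bar t_i\big).
$$

*(i) (**Necessity**) Assume the Slater condition: some pair satisfies $F_i<0$ for all $i>m$. If $(\bar x,\bar y)$ is weakly efficient, then (9) has a solution with $(\alpha_1,\dots,\alpha_m)\ne0$.*

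*(ii) (**Sufficiency for weak efficiency**) If (9) has such a solution, then $(\bar x,\bar y)$ is weakly efficient.*

*(iii) (**Sufficiency for efficiency**) If (9) has a solution with $\alpha_1,\dots,\alpha_m>0$, then $(\bar x,\bar y)$ is efficient.*

*Proof* The block inequality in (9) says precisely that

$$
\sum_i\Big(\alpha_i(x^\top Q_ix-\bar t_i)+\operatorname{Tr}\big(W_i(\Phi_i(x)+H_i[Y])\big)\Big)\ge0\quad\text{for all }x,Y. \tag{10}
$$

(i) By Theorem 2.2(i), the convex functions $G_i(x,H_i(Y,Z))-\bar t_i$ are never all negative on $\mathbb R^q\times\mathcal Z$. The convex alternative theorem [19, Theorem 21.1] gives $\alpha\in\Delta_N$ with

$$
\sum_i\alpha_i\big(G_i(x,H_i(Y,Z))-\bar t_i\big)\ge0\quad\text{on }\mathbb R^q\times\mathcal Z. \tag{11}
$$

The Slater condition and Theorem 2.2(i) exclude $\alpha_1=\dots=\alpha_m=0$. By the minimax theorem [22] on the compact convex set $\prod_i\mathcal W_i$, the maxima in (11) can be replaced by evaluations at fixed matrices $\widehat W_i\in\mathcal W_i$. Then $W_i:=\alpha_i\widehat W_i$ satisfy (10).

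(ii), (iii) If $\alpha_i=0$, then $W_i=0$, since otherwise $\mathcal W_i$ would contain a ray. If $\alpha_i>0$, then $W_i/\alpha_i\in\mathcal W_i$. Thus (10) and (2) imply (11).

For a feasible pair $(x,y)$, apply Theorem 2.2(i) with $t_i:=F_i(x,y)+\varepsilon$ and let $\varepsilon\downarrow0$. As $F_i(x,y)\le0$ for $i>m$, we obtain

$$
\sum_{i\le m}\alpha_iF_i(x,y)\ge\sum_{i\le m}\alpha_iF_i(\bar x,\bar y). \tag{12}
$$

Both assertions follow. □

For the data of [6], the middle diagonal block in (9) vanishes. This forces $b=0$, which is the balance condition (4) of that paper.

**Example 2.1** (*The role of positive definiteness in (A)*) Let $r=2$ and $p=1$, with costs $(u-v_1)^2$ and $(u+v_1)^2$. In both families, let $v_1$ have mean $0$ and variance $1$. Let $v_2=0$ almost surely under $\mathcal P_1$, and $v_2=1$ almost surely under $\mathcal P_2$.

The policy equal to $v_1$ for $v_2\le\frac12$, and to $-v_1$ otherwise, attains $(0,0)$. An affine rule with slope $a$ in $v_1$ has $F_1\ge(a-1)^2$ and $F_2\ge(a+1)^2$. So Theorem 2.2 fails for these singular moment sets.

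**Example 2.2** (*Nonconvex recourse*) Let $r=2$ and $p=1$, with costs $u^2-\|v\|^2$ and $\|v\|^2-u^2$. Both families are given by $\mathbb Ev=0$ and $\mathbb E\|v\|^2\le1$.

For an affine rule $y_0+a^\top v$, the point mass at $0$ gives $F_1\ge y_0^2$. Equal masses at two opposite unit vectors orthogonal to $a$ give $F_2\ge1-y_0^2$. Hence $F_1+F_2\ge1$. The relaxation attains $(0,0)$ at $Y=0$, $Z=\operatorname{diag}(0,1,1)$, and (8) returns the nonaffine policies $y(v)=\pm\|v\|$.

## 3 Computing Pareto Solutions by Semidefinite Relaxations

**Moment uncertainty.** Let $E:=\operatorname{diag}(1,0,\dots,0)$, and fix $t_i:=0$ for $i>m$. For $\alpha\in\mathbb R^m_+\setminus\{0\}$, consider

$$
\begin{aligned}
\min\ &\sum_{i\le m}\alpha_it_i\\
\text{s.t. }&(Y,Z)\in\mathcal Z,\qquad x^\top Q_ix+s_i\le t_i,\qquad \Lambda_i\succeq0,\qquad R_i\in\mathcal L_i^\perp,\\
&\Phi_i(x)+H_i(Y,Z)+\mathcal A_i^*(\Lambda_i)\preceq s_iE+R_i,\qquad i=1,\dots,N.
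\end{aligned}\tag{SDP$_\alpha$}
$$

Since $Q_i\succeq0$, this is a semidefinite program of polynomial size.

**Theorem 3.1** (Pareto solutions from the relaxation) *Consider the moment model under (R) and (D).*

*(i) A pair $(x,t)$ extends to a feasible point of $(\mathrm{SDP}_\alpha)$ if and only if some policy satisfies $F_i(x,y)\le t_i$ for all $i$.*

*(ii) (**Recovery**) Take an optimal solution of $(\mathrm{SDP}_\alpha)$ and a Borel selection $y$ of (8). Then $(x,y)$ is weakly efficient for (FT), and it is efficient if all weights are positive. If all $C_i\succeq0$, one may take $y(v)=Y\xi(v)$.*

*(iii) (**Completeness**) Assume the Slater condition. For every weakly efficient pair, its first-stage decision and objective vector extend to an optimal solution of some $(\mathrm{SDP}_\alpha)$.*

*Proof* By (A), the maximization defining $G_i$ is strictly feasible and bounded. Conic duality [2] shows that $G_i(x,T)\le t_i$ holds exactly when there are $s_i$, $\Lambda_i\succeq0$ and $R_i\in\mathcal L_i^\perp$ with

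$$
x^\top Q_ix+s_i\le t_i,\qquad \Phi_i(x)+T+\mathcal A_i^*(\Lambda_i)\preceq s_iE+R_i.
$$

Theorem 2.2 now gives (i). It also shows that the pair in (ii) minimizes $\sum_{i\le m}\alpha_iF_i$ over the feasible set of (FT), which proves (ii). For (iii), take the weights from Theorem 2.3(i) and combine (12) with (i). □

The recourse may enter any number of criteria if it acts through only two quadratic quantities, such as fuel use and emissions.

**Corollary 3.1** (Two cost indicators) *In the moment model, let $h_i=a_ih'+b_ih''$ with $a_i,b_i\ge0$, where $h',h''$ have the form in (1). Some policy satisfies $F_i(x,y)<t_i$ for all $i$ if and only if there are $T_i\in S^d$ and $(Y^{ij},Z^{ij})\in\mathcal Z$ such that*

$$
G_i(x,T_i)<t_i\ \text{ for all }i,\qquad H_k(Y^{ij},Z^{ij})\prec T_k\ \text{ for all }i<j,\ k\in\{i,j\}.
$$

*Proof* For necessity, add $\varepsilon I$ to the matrices from Lemma 2.2(i) and apply Theorem 2.1 to each pair.

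For sufficiency, fix $\xi\ne0$. The set

$$
K:=\{s\in\mathbb R^2\mid h'(\xi,u)<s_1,\ h''(\xi,u)<s_2\text{ for some }u\}
$$

is convex by Lemma 2.1(i). Let $L_i:=\{s\mid a_is_1+b_is_2<\xi^\top T_i\xi\}$. By Theorem 2.1, $K$ meets every $L_i\cap L_j$. All the $L_i$ contain $(-\lambda,-\lambda)$ for large $\lambda$. Helly's theorem therefore gives a point of $K\cap\bigcap_iL_i$, and Lemma 2.2(ii) applies. □

**Ellipsoidal uncertainty.** Part (i) below treats the worst-case objectives of [6], with the linear recourse costs replaced by arbitrary quadratics in the recourse.

**Theorem 3.2** (Worst-case problems over an ellipsoid) *Consider the ellipsoidal model with $N=2$. Fix $x$ and $t\in\mathbb R^2$.*

*(i) (**Fixed recourse costs**) Let the costs be $c_i(x)+a_i(x)^\top v+2b_i^\top u+u^\top C_iu$. Some policy satisfies $F_i(x,y)<t_i$, $i=1,2$, if and only if condition (c) of Theorem 2.1 holds for the forms*

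$$
q_i:=(c_i(x)-t_i)\|\xi\|^2+2\xi_0a_i(x)^\top\xi'+\sum_{k=0}^r\big(2\xi_kb_i^\top u_k+u_k^\top C_iu_k\big).
$$

*Here the scenario is $\xi=(\xi_0,\xi')\in\mathbb R^d$ and the recourse is $(u_0,\dots,u_r)\in\mathbb R^{pd}$.*

*(ii) (**Centered costs**) Let the costs be $c_i(x)+v^\top A_i(x)v+2u^\top B_iv+u^\top C_iu$, and let $t_i>c_i(x)$. Some policy satisfies $F_i(x,y)<t_i$, $i=1,2$, if and only if (c) holds for*

$$
q_i(v,u):=v^\top\big(A_i(x)+(c_i(x)-t_i)I\big)v+2u^\top B_iv+u^\top C_iu.
$$

*If $C_1,C_2\succeq0$, then $F_i(x,y)<t_i$ forces $t_i>c_i(x)$, and the policy can be chosen linear.*

*Proof* (i) By compactness of $V$, a suitable policy exists exactly when each $v\in V$ admits a recourse with both costs below $t_i$. Indeed, finitely many recourse values then serve all of $V$ with a uniform margin.

For $\alpha\in\Delta_2$, put

$$
\eta(\alpha):=\inf_u\sum_i\alpha_i(2b_i^\top u+u^\top C_iu)\in[-\infty,0],
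$$

and let $c_\alpha:=\sum_i\alpha_i(c_i(x)-t_i)$ and $a_\alpha:=\sum_i\alpha_ia_i(x)$. By Lemma 2.1(i), the pointwise requirement is equivalent to

$$
c_\alpha+\|a_\alpha\|+\eta(\alpha)<0\quad\text{for all }\alpha\in\Delta_2. \tag{13}
$$

For a unit vector $\xi$, minimizing separately over each $u_k$ gives

$$
\inf_{u_0,\dots,u_r}(\alpha_1q_1+\alpha_2q_2)=c_\alpha+2\xi_0a_\alpha^\top\xi'+\eta(\alpha).
$$

This includes the case $\eta(\alpha)=-\infty$, because some $\xi_k$ is nonzero. The maximum of $2\xi_0a_\alpha^\top\xi'$ on the unit sphere is $\|a_\alpha\|$. Hence (13) is condition (b) of Theorem 2.1.

(ii) Restricting a suitable policy to the unit sphere gives (a), and hence (c). Conversely, (c) persists with $t_i-\delta>c_i(x)$ in place of $t_i$, for small $\delta>0$. By (a), each $v\ne0$ then has a recourse whose costs are at most $c_i(x)+(t_i-\delta-c_i(x))\|v\|^2$. On $V$, this is at most $t_i-\delta$. Put $y(0):=0$.

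The convex assertions follow by evaluating the costs at $v=0$ and using the last part of Theorem 2.1. □

These LMIs are affine in $a_i(x)$, $A_i(x)$ and $t$, and monotone in the convex quadratics $c_i(x)$. They therefore give SDP descriptions jointly in $(x,t)$.

## 4 Limits of Affine Rules and of Semidefinite Descriptions

### 4.1 When Affine Rules Suffice

For any number of criteria, simultaneous diagonalizability is exactly what makes affine rules sufficient.

**Theorem 4.1** (Characterization) *For moment sets $\mathcal W_1,\dots,\mathcal W_N$ satisfying (A), the following are equivalent.*

*(a) Every choice of $W_i\in\mathcal W_i$, $i=1,\dots,N$, is simultaneously diagonalizable.*

*(b) For all dimensions $q,p$, all data (1) with $C_i\succeq0$, every pair $(x,y)$ and every $\varepsilon>0$, there are $x'$ and an affine rule $y'$ with $F_i(x',y')<F_i(x,y)+\varepsilon$ for all $i$.*

*Under (a), one can take $x'=x$.*

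*Proof* Assume (a), and suppose that no affine rule works with $x'=x$. The functions $Y\mapsto G_i(x,H_i[Y])$ are convex. By (7) and the alternative and minimax theorems, there are $\alpha\in\Delta_N$ and $W_i\in\mathcal W_i$ with

$$
\sum_i\alpha_i\Big(x^\top Q_ix+\operatorname{Tr}\big(W_i(\Phi_i(x)+H_i[Y])\big)-F_i(x,y)\Big)\ge\varepsilon\quad\text{for all }Y. \tag{14}
$$

Take the decomposition (3). Lemma 2.2(i) provides matrices $T_i$ and a recourse $u_k$ for each $\xi_k$. If $Y\xi_k=u_k$ for all $k$, then $\operatorname{Tr}(W_iH_i[Y])\le\operatorname{Tr}(W_iT_i)$. The left side of (14) is then nonpositive, a contradiction.

Conversely, let $W_i\in\mathcal W_i$ fail to be simultaneously diagonalizable, and put $W:=\sum_iW_i$. Choose matrices $B_i$ such that the block row $(B_1\ \cdots\ B_N)$ has kernel $\{(W_1z,\dots,W_Nz)\mid z\in\mathbb R^d\}$. In particular, $\sum_iB_iW_i=0$. Consider the compact, possibly empty, set

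$$
\mathcal C:=\operatorname{conv}\Big\{(\alpha_i\xi\xi^\top)_i\ \Big|\ \alpha\in\Delta_N,\ \|\xi\|=1,\ \sum_i\alpha_iB_i\xi=0\Big\}.
$$

For each generator there is $z$ with $W_iz=\alpha_i\xi$ for all $i$. Then $Wz=\xi$, and $\ker W\subset\ker W_i$ gives $W_iW^+\xi=\alpha_i\xi$. With $R:=(W^+)^{1/2}$, the vector $R\xi$ is thus a common eigenvector of the matrices $RW_iR$. If $(W_i/\operatorname{Tr}W)_i$ belonged to $\mathcal C$, these eigenvectors would span the range of $W$. The matrices $RW_iR$ would commute, which Lemma 2.1(ii) excludes.

This tuple and $\mathcal C$ both lie in the hyperplane of total trace one. Strict separation therefore gives $T_i\in S^d$ such that $\sum_i\operatorname{Tr}(W_iT_i)<0$, while $\sum_i\alpha_i\xi^\top T_i\xi>0$ for all generators. If $\mathcal C$ is empty, take $T_i:=-I$.

Let $h_i(\xi,u):=2u^\top B_i\xi$. By the alternative theorem for strict linear inequalities, the hypothesis of Lemma 2.2(ii) holds. So some policy $y$ satisfies (6).

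Take $x=(X_1,\dots,X_N)\in(S^d)^N$ and $f_i(x,v):=\xi(v)^\top X_i\xi(v)-\operatorname{Tr}(W_iX_i)$. At $X_i=-T_i$, we get $\sum_iF_i(x,y)\le\sum_i\operatorname{Tr}(W_iT_i)<0$. For any $x'$ and any affine rule $y'=Y\xi$, formula (7) gives

$$
\sum_iF_i(x',y')\ge\sum_i\operatorname{Tr}(W_iH_i[Y])=0.
$$

Hence (b) fails. □

Condition (a) always holds for $N=2$. It also holds for any $N$ if all criteria but one use the same known mean and covariance. The same argument extends to several stages, which covers finite-horizon linear quadratic control with observed disturbances.

**Corollary 4.1** (Several stages) *In the moment model, let $N=2$ and $C_1,C_2\succeq0$. Split $v=(v^1,\dots,v^K)$ and $y=(y^1,\dots,y^K)$. Suppose that all matrices in $\mathcal W_1\cup\mathcal W_2$ have the form $\operatorname{diag}(1,\Sigma^1,\dots,\Sigma^K)$, so that the stages have mean zero and are uncorrelated. Call $y$ nonanticipative if each $y^k$ depends only on $v^1,\dots,v^k$.*

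*For every $x$, every nonanticipative policy $y$ and every $\varepsilon>0$, some nonanticipative affine rule $y'$ satisfies $F_i(x,y')<F_i(x,y)+\varepsilon$ for $i=1,2$.*

*Proof* Otherwise (14) holds on the subspace of nonanticipative matrices $Y$. Diagonalize $W_1,W_2$ block by block. The vectors in (3) are then $(1,0)$ and vectors $(0,w)$ with $w$ supported in a single stage $k$.

Assign $y(0)$ to the first vector. To $(0,w)$, assign a limit point of $y(sw)/s$ as $s\to\infty$. By (6), these recourses satisfy $h_i(\xi,u)\le\xi^\top T_i\xi$. The components of the limit point before stage $k$ vanish, since $y^l(sw)=y^l(0)$ for $l<k$. The interpolating matrix $Y$ can therefore be chosen nonanticipative, contradicting (14). □

### 4.2 Problems Without a Semidefinite Description

A *spectrahedral shadow* is a projection of the solution set of an LMI. Shadows are preserved by affine images and preimages, finite intersections, sums, closure and duality (see [10, 20]).

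We use Scheiderer's theorem [20] in the form given by Fawzi [8]. Take a nonnegative polynomial that is not a sum of squares, and form the vector of all monomials dividing one of its monomials. Then the closed convex hull of the values of this vector is not a shadow. Applied to the Motzkin polynomial $a^4b^2+a^2b^4-3a^2b^2+1$, this gives the following by duality.

**(S)** If a finite-dimensional space of polynomials in $(a,b)$ contains all monomials dividing $a^4b^2$ or $a^2b^4$, then its cone of nonnegative members is not a shadow.

For $n=0$, let

$$
\Omega:=\operatorname{cl}\{(x,t)\mid F_i(x,y)\le t_i,\ i=1,\dots,m,\text{ for some policy }y\}.
$$

In the moment model with $m=2$, this set is a shadow by Theorem 2.2(i) and conic duality.

**Theorem 4.2** (No exact relaxation) *In each of the following settings there is an instance with all $C_i=0$ for which $\Omega$ is not a shadow:*

*(i) the moment model with three objectives and one common moment set;*

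*(ii) the ellipsoidal model with two objectives and general data (1).*

*Proof* Write $B(\alpha):=\sum_i\alpha_iB_i$ and $\mathcal T:=\{x\mid(x,0)\in\Omega\}$. It suffices to show that $\mathcal T$ is not a shadow.

(i) Let $d=10$, and impose only $\operatorname{Tr}W\le10$ on the moment matrices. Index the coordinates of $\xi$ by the exponents $\gamma\in\mathbb Z_+^3$ with $|\gamma|=3$, where $(3,0,0)$ is coordinate $0$. Put $\beta:=(\alpha_1+\alpha_2+\alpha_3,\alpha_1,\alpha_2)$. Let $B(\alpha)\xi$ have the entries

$$
\beta_j\xi_{\gamma+e_k}-\beta_k\xi_{\gamma+e_j},\qquad|\gamma|=2,\ j<k.
$$

For $\alpha\in\Delta_3$, the kernel of $B(\alpha)$ is spanned by $\mu(\alpha):=(\beta^\gamma)_{|\gamma|=3}$. This vector has coordinate $0$ equal to $1$ and squared norm at most $10$. It therefore equals $\xi(v)$ for an admissible point mass.

Let $x=X\in S^{10}$, and take the costs $2u^\top B_i\xi-\xi^\top X\xi$. The point masses show that $\alpha^\top t\ge-\mu(\alpha)^\top X\mu(\alpha)$ on $\Omega$.

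Conversely, suppose that $\mu(\alpha)^\top X\mu(\alpha)\ge0$ on $\Delta_3$. By the linear alternative theorem, Lemma 2.2(ii) applies with $T_i:=X+\varepsilon I$ and gives $F_i\le10\varepsilon$. Thus

$$
\mathcal T=\{X\mid\mu(\alpha)^\top X\mu(\alpha)\ge0\text{ for all }\alpha\in\mathbb R^3_+\}.
$$

A linear image of $\mathcal T$ is the cone of ternary sextic forms that are nonnegative on $\mathbb R^3_+$. Intersecting its copies under sign changes gives all nonnegative ternary sextics. By (S), after dehomogenization, this cone is not a shadow.

(ii) Let $v=(v',v'')\in\mathbb R^5\times\mathbb R^5$ and $c_k:=\binom4k^{1/2}$. Let $B(\alpha)v$ have the entries

$$
\alpha_1w_{k+1}/c_{k+1}-\alpha_2w_k/c_k,\qquad k=0,\dots,3,\quad w\in\{v',v''\}.
$$

Put $a:=\alpha_2/\alpha_1\in[0,\infty]$ and $\mu(a):=(1+a^2)^{-2}(c_ka^k)_{k=0}^4$. This is a unit vector, defined at $a=\infty$ by continuity. The union of the sets $V\cap\ker B(\alpha)$ over $\alpha\in\Delta_2$ is the compact set

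$$
M:=\{(z_1\mu(a),z_2\mu(a))\mid z_1^2+z_2^2\le1,\ a\in[0,\infty]\}.
$$

Let $x$ range over the quadratic polynomials in $v$, and take the costs $2u^\top B_iv-x(v)$. On $\Omega$, we have $\alpha^\top t\ge-x(v)$ for $v\in V\cap\ker B(\alpha)$. Together with Farkas' lemma at each $v\in V$, this gives $\mathcal T=\{x\mid x\ge0\text{ on }M\}$.

Let $M'$ be the part of $M$ on the unit sphere. If $x>0$ on $M'$, then $x+\lambda(1-\|v\|^2)\in\mathcal T$ for large $\lambda$. Hence

$$
\mathcal T':=\{x\mid x\ge0\text{ on }M'\}=\operatorname{cl}\big(\mathcal T+\mathbb R(1-\|v\|^2)\big).
$$

Parametrize the circle by $z=(1-b^2,2b)/(1+b^2)$. The five functions $z_1,z_2,z_1^2,z_1z_2,z_2^2$ span the quartics in $b$ divided by $(1+b^2)^2$. Quartics in $a$ divided by $(1+a^2)^2$ are the linear functions $\ell(\mu(a))$, and one of them, $\ell_0$, is identically $1$.

Each product of $\ell(\mu(a))$ with one of the five functions is the restriction to $M'$ of a quadratic polynomial. For example, $\ell(\mu)z_1=\ell(v')$ and $\ell(\mu)z_1z_2=\ell(v')\ell_0(v'')$. So there is a linear map $\pi\mapsto x_\pi$, defined on the polynomials of degree at most four in each of $a,b$, such that

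$$
x_\pi=\frac{\pi(a,b)}{(1+a^2)^2(1+b^2)^2}\quad\text{on }M'.
$$

The preimage of $\mathcal T'$ consists of the $\pi$ that are nonnegative on $\mathbb R_+\times\mathbb R$. If $\mathcal T$ were a shadow, this cone would be one too. So would its intersection with its copy under $a\mapsto-a$, contrary to (S). □

### 4.3 The Loss of Affine Rules for Many Objectives

We finally determine the worst loss of affine rules up to a factor $1+O(m^{-1/2})$. The upper bound is a block version of a familiar estimate for projection constants (cf. [13]). In the lower bound, $m$ producers must jointly cover an imbalance, and each wishes to limit its own quadratic effort.

**Theorem 4.3** (Asymptotically sharp loss) *Let $n=0$ and $\mathcal P_1=\dots=\mathcal P_m$, in either uncertainty model.*

*(i) Suppose that at a given $x$ all costs are nonnegative on $\mathbb R^r\times\mathbb R^p$. If a policy satisfies $F_i(x,y)\le t_i$ with $t_i>0$ for all $i$, then some affine rule satisfies*

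$$
F_i(x,y')\le\tfrac14(1+\sqrt m)^2\,t_i,\qquad i=1,\dots,m.
$$

*(ii) Let $0<\kappa<m/4$. There is an instance with nonnegative homogeneous costs and no first stage in which some policy has $\max_iF_i\le1$, whereas every affine rule has $\max_iF_i>\kappa$. This holds both for the unit ball and for the moment condition $\mathbb E\|v\|^2\le1$.*

*Proof* (i) Scale the costs so that $t_i=1$, and write them as $\|A_i\xi+D_iu\|^2$. Stack the blocks into matrices $A$ and $D$, and put $z(v):=A\xi(v)+Dy(v)$.

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $D$. Then $O:=2\Pi-I$ is orthogonal. The affine rule $y'(v):=-D^+A\xi(v)$ has residual

$$
\Pi A\xi(v)=\Pi z(v)=\tfrac12\big(z(v)+Oz(v)\big).
$$

Fix an admissible distribution, or a point mass in the ellipsoidal model. Each block of $z$ has $L^2$ norm at most $1$, so $Oz$ has $L^2$ norm at most $\sqrt m$. Each block of the new residual therefore has $L^2$ norm at most $(1+\sqrt m)/2$.

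(ii) Choose $s>0$ with $2\kappa<s^2<m/2$. For $z=(z_1,\dots,z_m)\in(\mathbb R^{2\ell})^m$, consider

$$
\mathcal S:=\Big\{z\ \Big|\ \|z\|=1,\ \sum_i\|z_i\|\le s\Big\}.
$$

We claim that for large $\ell$, some subspace of dimension $r\ge m\ell$ misses $\mathcal S$. We may assume that $\mathcal S\ne\emptyset$.

Let $J$ be a standard Gaussian $m\ell\times2m\ell$ matrix, and let $g\in\mathbb R^{2m\ell}$ and $g'\in\mathbb R^{m\ell}$ be standard Gaussian vectors. Gordon's inequality [9] states that

$$
\mathbb E\min_{z\in\mathcal S}\|Jz\|\ge\mathbb E\|g'\|-\mathbb E\max_{z\in\mathcal S}g^\top z.
$$

On $\mathcal S$ we have $g^\top z\le s\max_i\|g_i\|$. Also, the norm of a standard Gaussian vector has variance at most $1$. The right side is therefore at least

$$
\sqrt{m\ell-1}-s\big(\sqrt{2\ell}+\sqrt m\big),
$$

which is positive for large $\ell$. The kernel of a suitable $J$ proves the claim.

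Let the columns of $U$ be an orthonormal basis of this subspace, with row blocks $U_i\in\mathbb R^{2\ell\times r}$. Then $\sum_i\|U_iw\|\ge s\|w\|$ for all $w$. The left side is the support function of $\{U^\top z\mid\max_i\|z_i\|\le1\}$. Hence each $v\in\mathbb R^r$ admits $z$ with

$$
U^\top z=sv,\qquad\max_i\|z_i\|\le\|v\|. \tag{15}
$$

Let the $i$th cost be the squared norm of the $i$th block of $sUv+(I-UU^\top)u$. A semialgebraic selection $y(v)=z$ from (15) has residual $z$, so $\max_iF_i\le1$ in both models.

An affine rule has residual $z^0+Kv$ with $U^\top K=sI$. Testing pairs of opposite unit vectors gives $F_i\ge\|K_i\|^2$, where $\|K_i\|$ is the operator norm of the $i$th block. Each block has $2\ell$ rows, so

$$
sr=\operatorname{Tr}(U^\top K)\le\sqrt r\,\|K\|_F\le\sqrt{2m\ell r}\,\max_i\|K_i\|.
$$

It follows that $\max_iF_i\ge s^2r/(2m\ell)\ge s^2/2>\kappa$. □

## 5 Conclusions and Further Questions

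Under moment uncertainty satisfying (A), LMI optimality conditions need neither an affine rule nor convex recourse costs, provided that the recourse enters at most two criteria. With (D) and the Slater condition, weighted sums and SDP recover the entire Pareto front, and affine rules attain it when the recourse costs are convex. Theorem 4.2 shows that the semidefinite description cannot extend in general to three objectives. It also shows that the structural assumptions in the ellipsoidal case cannot simply be dropped.

The nonconvex question of [6] is answered here only for the recourse. Nonconvex first-stage costs are not treated, and the moment model imposes constraints in worst-case expectation rather than almost surely. The exact loss factor of affine rules for each $m\ge3$ also remains open.
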